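# An Õ(√λ)-Approximation for Modular Circulation, with a Nearly Matching Lower Bound for Slow-or-Stop Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the modular circulation problem of Dasler and Mount, the demands of a network need only be met modulo an integer $\lambda$. The best published approximation ratio is linear in $\lambda$. We give a randomized algorithm whose expected ratio is $O(\sqrt{\lambda}\,\log^{5/2}(n\lambda))$ on networks of size $n$, and whose running time is polynomial in $n$ and $\lambda$. It handles the linear costs of the original problem and, more generally, all unimodal costs that satisfy a linear growth condition. For this larger class the exponent $1/2$ is optimal. Already for one simple "slow-or-stop" cost function, a ratio of $\lambda^{1/2-\varepsilon}\operatorname{polylog} n$ would give NP randomized quasi-polynomial time algorithms. For linear costs we prove the same statement with exponent $1/4$, so polynomial dependence on $\lambda$ is needed in the original problem as well.

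**Keywords:** Network flows and circulations, Modular demands, Traffic management, Approximation algorithms, Hardness of approximation

## 1 Introduction

A minimum-cost flow can be computed efficiently, but the problem changes character when conservation is required only modulo an integer. Dasler and Mount [7] introduced this variant to model the synchronization of traffic lights, with the modulus $\lambda$ serving as the signal period. They solved it for $\lambda=2$, proved it NP-hard for $\lambda=3$, and gave a $4(\lambda-1)$-approximation. That guarantee deteriorates in proportion to the precision with which time is measured. In this paper we ask how much of this loss is necessary.

Let $G=(V,E)$ be a directed graph, let $n=|V|+|E|$, and let $\lambda\ge2$. We identify $\mathbb Z_\lambda$ with $\{0,\dots,\lambda-1\}$. Every vertex has a *demand* $d(v)\in\mathbb Z_\lambda$, and every edge has a nonnegative *cost function* $c_e$ on $\mathbb Z_\lambda$, given as a table, with $c_e(0)=0$. For an assignment $f$ of integers to the edges, let $\partial f(v)$ be the flow entering $v$ minus the flow leaving it. A *circulation with $\lambda$-modular demands*, or *$\lambda$-CMD*, is a map $f:E\to\mathbb Z_\lambda$ with

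$$\partial f(v)\equiv d(v)\pmod\lambda\qquad\text{for all }v\in V.$$

The *$\lambda$-CMD problem* asks for one that minimizes $\operatorname{cost}(f)=\sum_e c_e(f(e))$. We denote the minimum by $\mathrm{OPT}$.

Write $\|x\|$ for the distance from $x$ to the nearest multiple of $\lambda$. We call $c_e$ *admissible* if it has the following two properties.

- *Unimodality.* For some $p$, the function is nondecreasing on $\{0,\dots,p\}$ and nonincreasing on $\{p,\dots,\lambda-1\}$.
- *Linear growth.* For all $x$ we have $c_e(x)\ge w_e\|x\|$, where $w_e=\frac1\lambda\max_y c_e(y)$.

The *linear* costs $c_e(x)=wt(e)\cdot x$ of [7] are admissible. So are all nondecreasing concave costs and all multiples of $\|x\|$. Another example is the *slow-or-stop* cost of weight $wt(e)$, defined by

$$c_e(0)=0,\qquad c_e(1)=wt(e),\qquad c_e(x)=\lambda\cdot wt(e)\quad\text{for }x\ge2 .$$

We prove the following results.

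- For admissible costs, $\lambda$-CMD has a randomized $O(\sqrt\lambda\,\log^{5/2}(n\lambda))$-approximation that runs in time polynomial in $n$ and $\lambda$ (see Section 5).
- For slow-or-stop costs, no such algorithm achieves $\lambda^{1/2-\varepsilon}\operatorname{polylog}n$ unless NP has randomized quasi-polynomial time algorithms. For large fixed $\lambda$, the ratio must be $\Omega(\sqrt\lambda/\log\lambda)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (see Section 4).
- For linear costs, the same two statements hold with $\lambda^{1/4-\varepsilon}\operatorname{polylog}n$ and $\Omega(\lambda^{1/4}/\log^{3/4}\lambda)$, respectively (see Section 4).

Thus, when polylogarithmic factors are ignored, the best exponent of $\lambda$ for admissible costs is exactly $1/2$, under the stated assumption. For linear costs we only place it between $1/4$ and $1/2$. Our upper bound depends on $n$, and it improves on $4(\lambda-1)$ once $\lambda$ exceeds a constant times $\log^5 n$.

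The algorithm of [7] finds a light forest whose components have total demand zero, and then pays for the largest possible flow on each of its edges. The method of Goemans and Williamson [11] can be used to improve the constant, but not the factor $\lambda$. We instead pay the full price for a path only when about $\sqrt\lambda$ units can share it. Gathering demand before buying a path is a familiar idea in network design [12, 14], as is greedy selection by cost per unit served [6, 15]. The difficulty here is that the gathering must respect edge directions and the flow chosen earlier, so we carry it out in a residual network. We also use tree embeddings in the manner of Awerbuch and Azar [4].

Our reduction builds on the Label Cover hardness of fixed-cost flow, due to Even, Kortsarz and Slany [8] (see also [5]). To keep the flow values small relative to the gap, we sample the constraints at random. Degree reduction by sampling was used for a similar purpose by Laekhanukit [16] and Manurangsi [17].

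Section 2 explains how admissible costs arise in traffic management, and Section 3 relates modular flows to integer flows. Sections 4 and 5 contain the lower bounds and the algorithm.

## 2 Application to Traffic Management

Consider a connected road network drawn in the plane, with a light of period $\lambda$ at every intersection. A schedule gives each intersection $i$ an offset $\theta_i\in\mathbb Z_\lambda$. A platoon on the segment $ij$, whose travel time is the integer $t_{ij}$, is then delayed by

$$\delta_{ij}=(\theta_j-\theta_i-t_{ij})\bmod\lambda .$$

Dasler and Mount minimize the sum of the delays. It is also customary to give each segment its own cost, as a function of the difference between the offsets at its ends [2]. For example, a fixed penalty for any delay plus a charge for its duration is a concave cost. The slow-or-stop cost describes a platoon that can absorb one time unit by slowing down, but must make an expensive stop otherwise.

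The duality argument of [7] does not depend on the form of the costs. For a face $u$, including the outer face, let $T(u)$ be the signed sum of the travel times around $u$. A segment counts positively when $u$ lies on its left. In the dual graph, direct each edge from the right face of its segment to the left face, give it the cost function of that segment, and set $d(u)=-T(u)\bmod\lambda$.

**Lemma 1 (cf. [7]).** *The delay vectors of schedules are exactly the $\lambda$-CMDs of this dual instance.*

*Proof.* The numbers $\delta_{ij}+t_{ij}$ are differences of offsets modulo $\lambda$ if and only if their signed sum vanishes around every cycle. Since face boundaries generate all cycles, it suffices to check the faces. The condition for face $u$ is $\partial\delta(u)+T(u)\equiv0\pmod\lambda$. ∎

Our algorithm therefore applies to signal scheduling with any admissible segment costs. Our lower bounds use nonplanar graphs, so they concern the general circulation problem.

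## 3 Preliminaries

Weakly connected components can be solved separately, and an edge whose cost is identically zero can be contracted. For the algorithm we therefore assume that $G$ is weakly connected and that all $w_e$ are positive. A solution then exists if and only if the demands sum to zero modulo $\lambda$ [7], which we also assume. Let $\operatorname{dist}(u,v)$ be the shortest-path distance under the lengths $w_e$, ignoring directions.

An *integer flow* is any vector $x\in\mathbb Z^E$. A negative entry represents flow against the direction of its edge. The *mass* of $x$ is

$$|x|_w=\sum_e w_e|x_e| .$$

We extend the costs to the integers by setting

$$\kappa_e(x)=\max\{c_e(y\bmod\lambda): y\text{ is an integer between }0\text{ and }x\},$$

where "between" always includes the endpoints. For an integer flow, let $\kappa(x)=\sum_e\kappa_e(x_e)$.

**Lemma 2.** *Suppose that all costs are admissible.*

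(i) *For every integer $x$ we have $c_e(x\bmod\lambda)\le\kappa_e(x)\le\lambda w_e$. If $y$ lies between $0$ and $x$, then $\kappa_e(y)\le\kappa_e(x)$.*

(ii) *There is an integer flow $x^*$ with $\partial x^*\equiv d\pmod\lambda$, $\kappa(x^*)=\mathrm{OPT}$, and $|x^*|_w\le3\,\mathrm{OPT}$.*

*Proof.* Part (i) is immediate from the definitions. For (ii), let $f^*$ be optimal. Set $x_e^*=f^*(e)$ if $f^*(e)$ is at most the peak $p$ of $c_e$, and set $x_e^*=f^*(e)-\lambda$ otherwise. Unimodality gives $\kappa_e(x_e^*)=c_e(f^*(e))$.

If $|x_e^*|\le\lambda/2$, linear growth gives $w_e|x_e^*|\le\kappa_e(x_e^*)$. Otherwise one of $\pm\lfloor\lambda/2\rfloor$ lies between $0$ and $x_e^*$, and hence

$$\kappa_e(x_e^*)\ge w_e\lfloor\lambda/2\rfloor\ge w_e\lambda/3\ge w_e|x_e^*|/3 .$$

Summing over the edges completes the proof. ∎

## 4 Hardness of Approximation

This section proves the following lower bounds. They also apply to randomized algorithms whose ratio holds in expectation.

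**Theorem 1.**

(i) *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is a constant $c>0$ with the following property. For every sufficiently large fixed $\lambda$, no polynomial time algorithm approximates $\lambda$-CMD within $c\sqrt\lambda/\log\lambda$ for slow-or-stop costs, or within $c\lambda^{1/4}/\log^{3/4}\lambda$ for linear costs.*

(ii) *Let $\varepsilon,C>0$ be constants, and let $\lambda$ be part of the input. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\operatorname{polylog}n})$, no algorithm running in time polynomial in $n$ and $\lambda$ has ratio $O(\lambda^{1/2-\varepsilon}\log^Cn)$ for slow-or-stop costs, or ratio $O(\lambda^{1/4-\varepsilon}\log^Cn)$ for linear costs.*

We reduce from Label Cover. An instance consists of a biregular bipartite graph with sides $A$ and $B$, alphabets $\Sigma_A$ and $\Sigma_B$, and a map $\pi_{uv}:\Sigma_A\to\Sigma_B$ for every edge $uv$, where $u\in A$ and $v\in B$. A labeling *satisfies* $uv$ if $\pi_{uv}$ takes the label of $u$ to the label of $v$.

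We use the following standard consequence of the PCP theorem and parallel repetition [3, 10, 18]. There is a constant $\gamma>0$ such that, for every integer $t\ge1$, a 3-SAT formula of size $s$ can be converted in time $s^{O(t)}$ into an instance with alphabets of size at most $8^t$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a $2^{-\gamma t}$ fraction of them.

Fix the desired gap, an integer $g\ge2$, and set

$$k=3t+5,\qquad D=12gk,\qquad R=384gD,\qquad W=480gt,\qquad M=W|B| .$$

Here $t$ is the least positive integer for which

$$2^{-\gamma t}\le\frac1{3g(128D)^2}. \tag{1}$$

It follows that $t=O(\log g)$, that $D$ and $W$ are $O(g\log g)$, and that $R=O(g^2\log g)$.

The reduction has two ingredients. A family of random *tests* ensures that few labels look locally consistent. A *test gadget* then forces a flow to pay for many labels unless it has a consistent one.

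### 4.1 Random Tests

Generate $M$ independent tests. Test $i$ chooses a uniformly random vertex $u_i\in A$. For each *position* $j\in\{1,\dots,D\}$, it independently chooses a uniformly random neighbor $v_{ij}$ of $u_i$ and a uniformly random function $h_{ij}:\Sigma_B\to\{1,\dots,R\}$. We abbreviate $\pi_{u_iv_{ij}}$ to $\pi_{ij}$.

Let $L\subseteq B\times\Sigma_B$. A label $a\in\Sigma_A$ *hits* $L$ at position $j$ of test $i$ if

$$h_{ij}(\pi_{ij}(a))=h_{ij}(b)\qquad\text{for some }(v_{ij},b)\in L .$$

The test is *weak for $L$* if some label hits $L$ at $k$ or more positions.

**Lemma 3.** *Suppose the formula is unsatisfiable. With probability at least $0.99$, every set $L$ with $|L|\le3g|B|$ has at most $M/4$ weak tests.*

*Proof.* First fix $L$, and write $L(v)=\{b:(v,b)\in L\}$. For $u\in A$, let $\rho(u)$ be the maximum, over labels $a$, of the fraction of neighbors $v$ with $\pi_{uv}(a)\in L(v)$.

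Put $Q=128D$. At most a $1/Q$ fraction of the vertices of $B$ have $|L(v)|>3gQ$. Give each $u$ a label attaining $\rho(u)$, and give each $v$ a random label from $L(v)$, or any label if this set is empty. Biregularity, soundness and (1) give

$$\mathbb E_u[\rho(u)]\le\frac1Q+3gQ\cdot2^{-\gamma t}\le\frac2Q .$$

By Markov's inequality, $\rho(u)>1/(4D)$ for at most a $1/16$ fraction of $A$. Likewise, the average of $|L(v)|$ over the neighbors of $u$ exceeds $96g$ for at most a $1/32$ fraction of $A$.

Condition on a choice of $u_i$ outside these two exceptional sets, and fix a label $a$. A hit requires either that $\pi_{ij}(a)\in L(v_{ij})$, or that $h_{ij}$ takes the same value on $\pi_{ij}(a)$ and on a different label in $L(v_{ij})$. Thus the positions are hit independently, each with probability at most

$$\frac1{4D}+\frac{96g}R=\frac1{2D}.$$

The probability of $k$ or more hits is at most $\binom Dk(2D)^{-k}\le2^{-k}$. A union bound over the labels gives $8^t2^{-k}=1/32$. Altogether, a test is weak for $L$ with probability at most $1/8$.

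By Hoeffding's inequality, more than $M/4$ tests are weak with probability at most $e^{-M/32}=e^{-15gt|B|}$. The number of sets $L$ under consideration is at most $(e\,8^t)^{3g|B|}\le e^{12gt|B|}$. The total failure probability is therefore at most $e^{-3gt|B|}\le e^{-6}$. ∎

### 4.2 Test Gadget

We describe two versions of the network. In the first, all edges have slow-or-stop costs, and in the second, all have linear costs. In either version, the cost of an edge is at least its weight times its flow and at most its weight times $\lambda$. Demands are taken modulo $\lambda$ and are zero unless specified.

The gadgets share a vertex $o$ of demand $MD$, and a vertex $(v,b)$ for each element of $B\times\Sigma_B$. There is an edge of weight $W$ from $o$ to each $(v,b)$.

The gadget for test $i$ has a *center* of demand $-D$. For every $a\in\Sigma_A$ it has a vertex $(i,a)$ and a *selector edge* of weight $1$, directed from $(i,a)$ to the center.

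For every position $j$ and every $h\in\{1,\dots,R\}$, the gadget also has a *slot*, consisting of an *entry* vertex and an *exit* vertex. The slot is incident to the following edges, all of weight $W$.

- There is an edge from $(i,a)$ to the entry whenever $h_{ij}(\pi_{ij}(a))=h$.
- There is an edge from the exit to $(v_{ij},b)$ whenever $h_{ij}(b)=h$.
- There is one *internal edge*. In the slow-or-stop version it goes from the entry to the exit. In the linear version it goes from the exit to the entry, and these vertices have demands $-1$ and $1$, respectively.

We call all of these the *slot edges* of the test. The modulus may be any integer satisfying

$$\lambda\ge3DW\quad\text{(slow-or-stop)},\qquad\qquad\lambda\ge(R+1)DW\quad\text{(linear)}. \tag{2}$$

In both versions a slot acts as a channel of capacity one. In the linear version an idle slot still carries a unit on its internal edge, which accounts for the weaker exponent.

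Given a $\lambda$-CMD $f$, let $L_f$ be the set of vertices $(v,b)$ that receive positive flow from some exit. Call a test *overloaded* if its slot edges have total cost at least $W\lambda/2$.

**Lemma 4.** *If a test is neither overloaded nor weak for $L_f$, then its selector edges have total cost greater than $6g\lambda$.*

*Proof.* The total flow on the slot edges of the test is less than $\lambda/2$. Hence the balance constraints at its entries and exits hold as equations over the integers. Every internal edge carries $0$ or $1$. In the linear version this follows from the balance at the entry, and in the slow-or-stop version any larger flow would cost $W\lambda$. In both versions, therefore, a slot receives either $0$ or $1$ from the vertices $(i,a)$, and it sends the same amount to the vertices $(v,b)$.

Let $m_a$ be the total flow from $(i,a)$ into slots. This vertex is adjacent to one slot per position, and every slot that it uses yields a hit on $L_f$. Since the test is not weak, $m_a<k$.

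Balance at $(i,a)$ shows that its selector edge carries $-m_a\bmod\lambda$. Balance at the center then gives $\sum_am_a\equiv D\pmod\lambda$. Both sides lie in $[0,\lambda/2)$, so they are equal. Thus more than $D/k=12g$ labels have $m_a>0$, and each of their selector edges carries $\lambda-m_a>\lambda/2$. ∎

### 4.3 Final Construction

The instance consists of the shared vertices together with all $M$ gadgets.

**Lemma 5.** *If the formula is satisfiable, then $\mathrm{OPT}\le3M\lambda$. Otherwise, $\mathrm{OPT}>3gM\lambda$ with probability at least $0.99$.*

*Proof.* Suppose the labels $a_u$ and $b_v$ satisfy all edges. In test $i$, put flow $\lambda-D$ on the selector edge of $(i,a_{u_i})$. For each position $j$, send one unit from this vertex into its slot, and one unit from that slot to $(v_{ij},b_{v_{ij}})$. The latter edge exists because $\pi_{ij}(a_{u_i})=b_{v_{ij}}$.

In the slow-or-stop version, put one unit on the internal edge of every used slot. In the linear version, do so for every unused slot. Finally, choose the flow from $o$ to each $(v,b_v)$ so that this vertex is balanced modulo $\lambda$. The slots deliver $MD$ units in total, so the demand of $o$ is met as well.

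The selector edges cost at most $M\lambda$, and the edges leaving $o$ cost at most $|B|W\lambda=M\lambda$. The slot edges of one test cost $3DW$ or $(R+1)DW$, according to the version, which is at most $\lambda$ by (2). This proves the first claim.

Now suppose that the conclusion of Lemma 3 holds and that some $\lambda$-CMD $f$ has cost at most $3gM\lambda$. All edges at a vertex $(v,b)$ enter it and have weight $W$. If $(v,b)\in L_f$, their total flow is a positive multiple of $\lambda$, so they cost at least $W\lambda$. Hence

$$|L_f|\le 3gM/W=3g|B|,$$

and at most $M/4$ tests are weak for $L_f$. At most $6gM/W\le M/4$ tests are overloaded. Lemma 4 applies to the remaining tests, of which there are at least $M/2$. Their selector edges cost more than $3gM\lambda$, a contradiction. ∎

*Proof of Theorem 1.* Given a sufficiently large $\lambda$, choose the largest $g$ allowed by (2). We have $3DW=O(g^2\log^2g)$ and $(R+1)DW=O(g^4\log^3g)$. Therefore $g=\Omega(\sqrt\lambda/\log\lambda)$ in the slow-or-stop version, and $g=\Omega(\lambda^{1/4}/\log^{3/4}\lambda)$ in the linear version.

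By Lemma 5 and Markov's inequality, an algorithm of expected ratio at most $g/4$ decides satisfiability with bounded error. For fixed $\lambda$ the construction takes polynomial time, which proves (i).

For (ii), take $\lambda=s$, the size of the formula. Then $t=O(\log s)$, the construction takes time $s^{O(\log s)}$, and $\log n=O(\log^2\lambda)$. For large $s$, each ratio in (ii) is smaller than the corresponding value of $g/4$. Thus 3-SAT would have a bounded-error algorithm running in time $s^{O(\log s)}$. ∎

## 5 Approximation Algorithm

Throughout this section the costs are admissible. The algorithm first replaces the modular demands by integer demands, at a logarithmic loss. It then meets them greedily. Each step pays the full price of one path and solves a minimum-cost flow problem in which that path is free.

### 5.1 Removing the Modulus

We use the tree embedding theorem [9], in its form without Steiner vertices [13]. One can sample in polynomial time an edge-weighted tree $T$ on $V$ such that, for all $u$ and $v$,

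$$\operatorname{dist}_T(u,v)\ge\operatorname{dist}(u,v)\qquad\text{and}\qquad\mathbb E[\operatorname{dist}_T(u,v)]\le O(\log n)\operatorname{dist}(u,v).$$

**Lemma 6.** *In randomized polynomial time one can compute a vector $b\in\mathbb Z^V$ with $b\equiv d\pmod\lambda$ and $\sum_v|b(v)|\le n\lambda$, for which there exists an integer flow $\hat x$ with $\partial\hat x=b$ and*

$$\mathbb E\big[\kappa(\hat x)+|\hat x|_w\big]=O(\log n)\cdot\mathrm{OPT}.$$

*Proof.* Sample $T$ and orient it arbitrarily. There is a unique $\mathbb Z_\lambda$-valued flow $\psi$ on $T$ that meets the demands, and it is found by removing leaves. Routing each value $x_e^*$ of Lemma 2 along the tree path between the ends of $e$ also meets the demands, so it produces $\psi$ modulo $\lambda$. By the triangle inequality for $\|\cdot\|$,

$$\sum_{uv\in T}\operatorname{dist}_T(u,v)\,\|\psi(uv)\|\le\sum_{e=(u,v)\in E}\operatorname{dist}_T(u,v)\,|x_e^*| .$$

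The right side has expectation $O(\log n)\cdot\mathrm{OPT}$.

Represent each value of $\psi$ in $(-\lambda/2,\lambda/2]$ and route it along a shortest path of $G$. Then reduce every resulting edge value modulo $\lambda$ into the same interval, which does not increase the mass. This gives an integer flow $x^0$ with $\partial x^0\equiv d$ and $\mathbb E|x^0|_w=O(\log n)\cdot\mathrm{OPT}$. Output $b=\partial x^0$. Since $|x_e^0|\le\lambda/2$, we have $\sum_v|b(v)|\le n\lambda$.

The fractional flow $(x^*-x^0)/\lambda$ has an integer net inflow at every vertex. By the integrality of minimum-cost flows [1], some integer flow $y$ has the same net inflows and no greater mass. Thus

$$\lambda|y|_w\le|x^*|_w+|x^0|_w .$$

Set $\hat x=x^*-\lambda y$, so that $\partial\hat x=b$. Its mass is at most $|x^*|_w+\lambda|y|_w$. It differs from $x^*$ only on edges with $|y_e|\ge1$, so Lemma 2 gives $\kappa(\hat x)\le\mathrm{OPT}+\lambda|y|_w$. Adding these bounds, we obtain

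$$\kappa(\hat x)+|\hat x|_w\le10\,\mathrm{OPT}+2|x^0|_w ,$$

and the lemma follows by taking expectations. ∎The flow $\hat x$ is used only in the analysis. Write $K=\kappa(\hat x)$ and $X=|\hat x|_w$.

### 5.2 Greedy Moves

Set

$$H=\lceil1+\ln(n\lambda)\rceil,\qquad q=\big\lceil\sqrt{\lambda H}\,\big\rceil,\qquad\mu=64\lambda H/q .$$

The algorithm maintains an integer flow $z$, initially zero. The *remaining demand* is $r=b-\partial z$, and its size is $N=\frac12\sum_v|r(v)|$. An integer flow $\Delta$ *serves $\tau$ units* if $\partial\Delta(v)$ lies between $0$ and $r(v)$ for every $v$, and $\sum_v|\partial\Delta(v)|=2\tau$. Adding such a flow to $z$ decreases $N$ by $\tau$.

To *buy* an edge is to pay $\lambda w_e$ and then reset $w_e$ and $\kappa_e$ to zero. From now on, $w$, $\kappa$ and $\operatorname{dist}$ refer to their current values. The bounds $\kappa(\hat x)\le K$ and $|\hat x|_w\le X$ remain true, as does the monotonicity of $\kappa_e$.

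The *price* $p_e(\delta)$ of changing $z_e$ to $z_e+\delta$ is defined by making the change one unit at a time. A unit step that decreases the absolute value is free. A unit step that increases it, and arrives at the value $y$, has price

$$\kappa_e(y)+\mu w_e .$$

The first term pays for the cost of the flow. The second keeps the mass of $z$ small, which will keep later purchases short. Let $p(\Delta)=\sum_ep_e(\Delta_e)$.

In either direction, the successive unit prices are nonnegative and nondecreasing. Thus $p_e$ is convex, even if $\kappa_e$ is not, and $p_e(0)=0$. In particular, if no two of the flows $\Delta^1,\Delta^2,\dots$ have opposite signs on any edge, then

$$\sum_ip(\Delta^i)\le p\Big(\sum_i\Delta^i\Big). \tag{3}$$

At each iteration, fix a shortest path between every pair of vertices $u$ and $v$, taking the empty path when $u=v$. A *move* buys one of these paths and then adds to $z$ a flow $\Delta$ that serves $\tau\ge1$ units. Its *price* is

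$$\lambda\operatorname{dist}(u,v)+p(\Delta),$$

where the distance is measured before the purchase and $p$ after it. Its *density* is its price divided by $\tau$.

As long as $N>0$, the algorithm performs a move of minimum density. It then outputs $z\bmod\lambda$.

For given $u$, $v$ and $\tau$, finding the best $\Delta$ is a minimum-cost flow problem with convex edge costs [1]. There are at most $n^2N$ such triples, and $N\le n\lambda$ decreases with every move. Hence the algorithm runs in time polynomial in $n$ and $\lambda$.

**Lemma 7.** *Let $\Pi$ be the total price of all moves. The output is a $\lambda$-CMD of cost at most $\Pi$, and $|z|_w\le\Pi/\mu$ at all times.*

*Proof.* At termination $\partial z=b\equiv d\pmod\lambda$, so the output is feasible. The price of buying an edge covers its original cost at every flow value. If $e$ is never bought and ends with $z_e\ne0$, then some unit step arrived at this value while increasing $|z_e|$. Its price included $\kappa_e(z_e)\ge c_e(z_e\bmod\lambda)$.

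For the last claim, a unit step that raises the mass does so by $w_e$ and has price at least $\mu w_e$. Purchases never raise the mass. ∎

### 5.3 Existence of a Cheap Move

We now compare $z$ with $\hat x$. Their difference splits into paths that serve all the remaining demand. We will group the initial and final portions of these paths so that no edge carries many of them, and replace the middle portions by purchases.

**Lemma 8.** *Let $P=2qK+\mu X$. Whenever $N>0$, some move has density at most*

$$\frac{32}{N}\Big(P+\frac\lambda q\big(X+|z|_w\big)\Big).$$

*Proof.* Replace every edge $e$ by $|\hat x_e-z_e|$ unit arcs, directed according to the sign of $\hat x_e-z_e$. Delete directed cycles until none remains. Since $\partial(\hat x-z)=r$, the remaining arcs split into $N$ paths. Exactly $-r(v)$ of them start at each vertex with $r(v)<0$, and exactly $r(v)$ of them end at each vertex with $r(v)>0$. Their total length is at most $X+|z|_w$.

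Process the vertices in topological order. At each vertex, consider the paths that contain it and have not yet been grouped. Form *gathering groups* of exactly $q$ such paths until fewer than $q$ are left. The *prefix* of a path is its portion up to the vertex at which it is grouped, or the entire path if it is never grouped. Fewer than $q$ paths leave any vertex ungrouped, so each edge of $G$ is used by fewer than $q$ prefixes.

Repeat this procedure from scratch in reverse topological order, obtaining *scattering groups* and *suffixes*. Each edge is used by fewer than $q$ suffixes.

Let $\Delta$ be the flow formed by any set of distinct unit arcs that lie on prefixes or suffixes. We claim that

$$p(\Delta)\le P. \tag{4}$$

Indeed, $|\Delta_e|\le2q$, and $z_e+\Delta_e$ lies between $z_e$ and $\hat x_e$. Every unit step that increases the absolute value therefore arrives between $0$ and $\hat x_e$. There are at most $\min(2q,|\hat x_e|)$ such steps, so

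$$p_e(\Delta_e)\le2q\,\kappa_e(\hat x_e)+\mu w_e|\hat x_e| .$$

Summing over the edges proves (4).

Call a path *long* if it belongs to groups of both kinds and its gathering vertex comes no later than its scattering vertex. Call it *short* otherwise. A short path is covered by its prefix and suffix. The prefix and suffix of a long path share no arc.

Suppose first that at least $N/2$ paths are short. Buy nothing, and send one unit along each short path. By (4), this move has density at most $2P/N$.

Otherwise, at least $N/2$ paths are long. Call a group *good* if it contains at least $q/8$ long paths. There are at most $N/q$ groups of each kind, so at most $N/4$ long paths belong to a group that is not good. Form a bipartite multigraph whose two sides are the good gathering groups and the good scattering groups. It has one edge for each long path whose groups are both good. This multigraph has at least $N/4$ edges and maximum degree at most $q$.

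Each of its edges defines a move, as follows. Let $u$ and $v$ be the vertices at which the two groups were formed, and let $\tau=\lceil q/8\rceil$. Buy the shortest path from $u$ to $v$. Send one unit along each of $\tau$ prefixes of long paths in the gathering group. Carry these units from $u$ to $v$ on the bought path, where flow has price zero. Then send one unit along each of $\tau$ suffixes of long paths in the scattering group. This move serves $\tau$ units.

We bound the sum of the prices of these alternative moves, each evaluated from the current state. The distance from $u$ to $v$ is at most the length of the long path that defines the move. Hence the purchases contribute at most $\lambda(X+|z|_w)$ in total.

By König's edge-coloring theorem, the multigraph is the union of $q$ disjoint matchings. The moves of one matching use distinct groups, so all their prefixes and suffixes are arc-disjoint. Buying edges cannot increase $p$. By (3) and (4), the flows of one matching therefore have total price at most $P$.

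In all, the prices sum to at most $qP+\lambda(X+|z|_w)$, while the numbers of units served sum to at least $(N/4)(q/8)$. One of the moves therefore has the claimed density. ∎

It remains to sum over the iterations. Let the $i$th move serve $\tau_i$ units when the remaining demand has size $N_i$. Since $N_{i+1}=N_i-\tau_i$, the sum $\sum_i\tau_i/N_i$ is at most the $N_1$th harmonic number, which is at most $H$. Lemmas 7 and 8 give

$$\Pi\le32H\Big(P+\frac\lambda qX+\frac{\lambda}{q\mu}\Pi\Big)=32H\Big(P+\frac\lambda qX\Big)+\frac\Pi2 .$$

Each of $q$, $\mu$ and $\lambda/q$ is $O(\sqrt{\lambda H})$. Consequently,

$$\Pi\le64H\Big(2qK+\mu X+\frac\lambda qX\Big)=O\big(\sqrt\lambda\,H^{3/2}\big)\cdot(K+X).$$

By Lemma 6, the expectation of $K+X$ is $O(\log n)\cdot\mathrm{OPT}$. Together with Lemma 7, this proves our main result.

**Theorem 2.** *Given a feasible instance of the $\lambda$-CMD problem of size $n$ with admissible costs, a randomized algorithm computes, in time polynomial in $n$ and $\lambda$, a $\lambda$-CMD of expected cost*

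$$O\big(\sqrt\lambda\,\log n\,\log^{3/2}(n\lambda)\big)\cdot\mathrm{OPT}.$$
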